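# How Far Can Duff Be Improved? Optimal Private Medians on Poisson Samples at Large ε

Claude

*Autonomous unpublished manuscript*

## Abstract

The dataset-distance utility function Duff gives an exponential mechanism that performs very well on the median of random data. We determine how far it can be improved when the privacy parameter ε is large. We use add/remove privacy and draw a Poisson number of independent records from a continuous positive density on an interval. The error is the mean distance to the lower sample median, in units of the mean spacing between records there. As ε and the expected sample size tend to infinity, the error of Duff stays above $1/4-o(1)$. The best exponential mechanism, over all utility functions and base measures, has error $\Theta(e^{-\epsilon/3})$. The best $(\epsilon,\delta)$-private mechanism has error $(1+o(1))(1-\delta)\frac{\sqrt\pi}{2}e^{-\epsilon/2}$. For a fixed sampling distribution, the same two exponents hold for every nondegenerate continuous statistic that is nondecreasing and absolutely continuous in each record. The optimal constant is given by an explicit leave-one-out formula.

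## 1 Introduction

Anyone who publishes a statistic under differential privacy (DP) must choose a mechanism, and would like to know how much accuracy that choice gives up. For sums the question is well understood. For the median, whose sensitivity depends on the data, mechanisms are usually compared by simulation.

Gillenwater and Muñoz Medina [1] made such a comparison. They ran the exponential mechanism (EM) with a utility called Duff, which scores an output by the number of records that must be added or removed to make it correct. On independent samples, its average distance to the sample median was smaller than that of every competitor they tested. This raises two questions. How much better could another utility function do? How much better could a mechanism of any kind do?

We answer both for large ε, on samples of Poisson size. Let $1/\nu$ be the mean spacing between records at the median. Up to factors $1+o(1)$, as ε and the expected sample size grow, the errors are as follows.

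| Mechanism | Error × ν |
|---|---|
| Duff [1] | at least $1/4$ |
| Duff smoothed at any radius [2] | at least $\frac16e^{-\epsilon/4}$ |
| Best exponential mechanism | between $0.90\,e^{-\epsilon/3}$ and $2e^{-\epsilon/3}$ |
| Best $(\epsilon,\delta)$-DP mechanism | $(1-\delta)\frac{\sqrt\pi}{2}e^{-\epsilon/2}$ |

A utility of optimal order comes from smoothing Duff and *charging twice as much for an insertion as for a deletion*. No utility closes the remaining gap: to reach a given small error, the best EM needs asymptotically $3/2$ times the necessary privacy budget. Allowing $\delta>0$ gains only as much as publishing the exact answer with probability δ.

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 states a general theorem for monotone statistics and specializes it to medians. Section 5 describes the mechanisms. All proofs are in the appendix.

## 2 Definitions

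A dataset $S$ is a finite multiset of points of $[a,b]$. We write $S+z$ and $S-y$ for an insertion and a deletion. Datasets related in this way are **neighbors**, and $d$ is the resulting graph distance. A mechanism $M$ assigns to each $S$, measurably, a distribution $p_S$ on $\mathbb R$.

**Definition 1.** $M$ is **$(\epsilon,\delta)$-DP** if $p_S(A)\le e^\epsilon p_{S'}(A)+\delta$ for all neighbors $S,S'$ and all Borel sets $A$.

**Definition 2** [4]**.** An **ε-exponential mechanism** samples $x$ with density proportional to $\exp(\epsilon u(x,S)/2)$ with respect to a fixed base measure, where $|u(x,S)-u(x,S')|\le1$ for neighbors. We allow any output space, any base measure, and any data-independent post-processing.

This covers the usual removal of the factor 2 for monotone utilities: if insertions raise $u$ by between 0 and 1, use $2u-|S|$. For a statistic $T$, **Duff** is the utility $-\min\{d(S,S'):T(S')=x\}$ with Lebesgue measure on $[a,b]$. Its **ρ-smoothed** version [2] replaces the constraint by $|T(S')-x|\le\rho$.

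**Definition 3.** A statistic $T$ with values in $[a,b]$ is **monotone** if it is continuous on the datasets of each size and, for every $S$, the map $\tau_S(z)=T(S+z)$ is nondecreasing and absolutely continuous.

We set $\tau_S'(z)=0$ wherever the two-sided derivative does not exist. Weighted averages of order statistics with nonnegative weights are monotone. These include quantiles, means and trimmed means.

Privacy is required on all datasets, and accuracy is measured on random ones. Let $\mu:[a,b]\to(0,\infty)$ be integrable, and let $S$ be a Poisson process with intensity μ. When $\mu=nf$ for a density $f$, this means a Poisson($n$) number of independent draws from $f$. Put
$$\mathrm{err}(S)=\int|x-T(S)|\,dp_S(x),\qquad \mathrm{Err}(M)=\mathbb E\,\mathrm{err}(S).$$
Let $\mathrm{OPT}(\epsilon,\delta)$ be the infimum of Err over $(\epsilon,\delta)$-DP mechanisms, and $\mathrm{OPT}_{\rm EM}(\epsilon)$ the infimum over ε-exponential mechanisms. The competing mechanisms may know μ.

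The random size matters. If accuracy were demanded at only one size, the neighbors of a typical dataset could be answered badly, and our lower bounds would not apply.

**Definition 4.** For a monotone statistic, let
$$\Delta(S,z)=|T(S+z)-T(S)|,\qquad w(S,z)=\frac{\Delta(S,z)\,\tau_S'(z)}{\mu(z)}.$$
The **leave-one-out weight** of $S$ is $J(S)=\sum_{y\in S}w(S-y,y)$.

We use the Mecke formula [13, Theorem 4.1]: for measurable $\varphi\ge0$,
$$\mathbb E\sum_{y\in S}\varphi(S-y,y)=\mathbb E\int_a^b\varphi(S,z)\mu(z)\,dz.$$
It gives
$$\mathbb E\sum_{y\in S}w(S-y,y)\,\varphi(S-y,y)=\mathbb E\int_a^b\Delta(S,z)\,\varphi(S,z)\,\tau_S'(z)\,dz.\tag{1}$$
In particular, $\mathbb EJ\le(b-a)^2$.

## 3 Related work

Duff is the add/remove form of the inverse sensitivity mechanism of Asi and Duchi [2], who also introduced its smoothed version. Their local minimax lower bound compares two datasets at a time, and for the median at large ε it has order $e^{-\epsilon}/\nu$. Durfee's piecewise Laplace mechanism [3] improves on inverse sensitivity. It is an EM, so our cube-root bound applies to it. Smooth sensitivity [5] and its sharpening by Hladík and Tětek [6] add noise whose scale is a polynomial function of $1/\epsilon$ times a sensitivity bound.

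The closest result to ours is the optimality of staircase noise, due to Geng and Viswanath [7] and Soria-Comas and Domingo-Ferrer [8]. For global sensitivity 1, the optimal mean absolute noise is $e^{\epsilon/2}/(e^\epsilon-1)$. We borrow from the staircase the picture of a narrow peak above a low floor. Kulesza, Suresh and Wang [9] and Takakura [10] obtain sharp constants for means and moments under add/remove privacy. Tzamos, Vlatakis-Gkaragkounis and Zadik [11] give optimal rates for the population median. To our knowledge, the optimal constant for the sample median at large ε was not known, nor was the optimal exponent among EMs.

McSherry and Talwar [4] observed that every private mechanism can be written as an EM, which costs a factor 2 in ε. Our results show that the true cost here is $3/2$. The only property of EMs that our lower bound uses is the bounded-range property of Durfee and Rogers [12]. Our lower bounds are weighted, averaged versions of the packing argument [14]. Our optimal mechanism uses a Lipschitz envelope of densities, an idea that appears in the extension theorem of Borgs, Chayes, Smith and Zadik [15].

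## 4 The optimal error

One insertion can move a monotone statistic anywhere in an interval. Suppose each dataset is answered by a peak of half-width $r$. Privacy then forces a floor of height $e^{-\epsilon}/(2r)$ across that interval. The peak costs $r/2$, and (1) shows that the floor costs $e^{-\epsilon}J/(2r)$ on average. Balancing the two suggests $r=e^{-\epsilon/2}\sqrt J$.

An EM is more constrained, because all likelihood ratios across an insertion must lie in a single window $[q,e^\epsilon q]$. It must leave mass $q$ at the old value of the statistic, and its floor rises by a factor $1/q$. There are now three costs, of orders $r$, $q$ and $e^{-\epsilon}/(qr)$. They balance at $e^{-\epsilon/3}$.

**Theorem 1.** *Fix a monotone statistic $T$ and a positive integrable intensity μ such that $P(J>0)>0$. As $\epsilon\to\infty$:*

*(a) uniformly in $\delta\in[0,1)$,*
$$\mathrm{OPT}(\epsilon,\delta)=(1+o(1))\,(1-\delta)\,e^{-\epsilon/2}\,\mathbb E\sqrt{J(S)};$$

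*(b) $\mathrm{OPT}_{\rm EM}(\epsilon)=\Theta(e^{-\epsilon/3})$, with constants depending on $T$ and μ.*

### 4.1 Instantiations

**Means.** For the mean of $N\ge2$ records,
$$J(S)=\frac1{N(N-1)}\sum_{y\in S}\frac{|y-T(S)|}{\mu(y)}.$$

**Medians.** Sort $S$ as $y_1\le\dots\le y_N$. Put $y_i=a$ for $i\le0$ and $y_i=b$ for $i>N$. As in [1], let $m=\lceil N/2\rceil$ and $T(S)=y_m$. Define the **active gap**
$$I(S)=\begin{cases}(y_m,y_{m+1})&N\text{ even},\\ (y_{m-1},y_m)&N\text{ odd},\end{cases}$$
and let $c(S)$ be its length. Three facts follow from the definitions.

- $\tau_S(z)$ is the point of the closure of $I(S)$ nearest to $z$. For $z\in I(S)$ we have $c(S+z)=|z-T(S)|$.
- Every deletion leaves the median at an endpoint of $I(S)$.
- If $S$ is nonempty with distinct points in $(a,b)$, only $y=T(S)$ has $w(S-y,y)>0$. For this point, $\Delta(S-y,y)=c(S)$ and $c(S-y)=y_{m+1}-y_{m-1}$.

Hence $J(S)=c(S)/\mu(T(S))$. For medians we can let the sample size grow together with ε.

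**Theorem 2.** *Let $f$ be a continuous positive density on $[a,b]$ with median $m_f$. Let $\mu=nf$ and $\nu=nf(m_f)$, and let $T$ be the lower median. As $n\to\infty$ and $\epsilon\to\infty$, at any relative rates:*

*(a) uniformly in $\delta\in[0,1)$,*
$$\mathrm{OPT}(\epsilon,\delta)=(1+o(1))\,(1-\delta)\,\frac{\sqrt\pi}{2}\,\frac{e^{-\epsilon/2}}{\nu},$$
*and this is attained by a mechanism that depends on neither $f$ nor $n$;*

*(b)*
$$\big(\Gamma(5/3)-o(1)\big)\frac{e^{-\epsilon/3}}{\nu}\le\mathrm{OPT}_{\rm EM}(\epsilon)\le(2+o(1))\frac{e^{-\epsilon/3}}{\nu}.$$

The optimal half-width is about $e^{-\epsilon/2}\sqrt{c(S)/\nu}$. It is proportional to the geometric mean of the observed gap and the expected gap.

The existing distance-based mechanisms reach neither exponent.

**Proposition 1.** *In the setting of Theorem 2, Duff has error at least $(1/4-o(1))/\nu$. The ρ-smoothed version has error at least $(1/6-o(1))e^{-\epsilon/4}/\nu$, uniformly in $\rho>0$.*

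### 4.2 Lower bounds

All lower bounds in Theorems 1 and 2 come from one finite-ε lemma. Fix a positive Borel function $r$ on datasets and $0<\eta<1/2$. Call a pair $(S,z)$ **regular** if $\tau_S'(z)>0$ and:

- **(R1)** $r(S)+r(S+z)\le\eta\,\Delta(S,z)$;
- **(R2)** $r(S+z')\ge r(S+z)/(1+\eta)$ whenever $\tau'_S(z')>0$ and $|\tau_S(z')-\tau_S(z)|\le2r(S+z)$.

**Lemma 1.** *Let $T$ be monotone, let $G$ be a Borel set of regular pairs, and put $\Lambda=(1+\eta)^2/(1-\eta)$. Write $S_G=\{y\in S:(S-y,y)\in G\}$ and $J_G(S)=\sum_{y\in S_G}w(S-y,y)$.*

*(a) Every $(\epsilon,\delta)$-DP mechanism satisfies*
$$\Lambda\,\mathrm{Err}(M)\ge(1-\delta)\,\mathbb E\min\Big\{r(S),\ \frac{e^{-\epsilon}J_G(S)}{r(S)}\Big\}.$$

*(b) Suppose $M$ is an ε-exponential mechanism and $\mathrm{err}(S)\le\eta^2\Delta(S,z)$ for all $(S,z)\in G$. Then, with an empty maximum read as 0,*
$$\Lambda\,\mathrm{Err}(M)\ge(1-2\eta)\,\mathbb E\max_{y\in S_G}\min\Big\{r(S),\ \sqrt{\frac{e^{-\epsilon}\Delta(S-y,y)\,w(S-y,y)}{r(S)}}\Big\}.$$

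## 5 Mechanisms

### 5.1 An envelope of peaks

For a nonconstant monotone statistic, define
$$\sigma(S)=\sup_{S'\ne S}\frac{|T(S')-T(S)|}{d(S,S')}\in(0,b-a].$$
Fix $L\ge1$ and a function $s$, continuous on each size, with $\sigma/L\le s\le L\sigma$. Put $\kappa=e^{-\epsilon/2}$ and $\gamma=13L\kappa$. The **envelope mechanism** samples with density proportional to
$$g_S(x)=\sup_{S'}\ e^{-(\epsilon-\gamma)d(S,S')}\ \frac{\mathbf 1\{|x-T(S')|<\kappa s(S')\}}{2\kappa s(S')}.$$
Every peak has mass 1, so the normalizing constant barely depends on $S$. This lets the exponent use almost all of ε. The cost of the first floor is described by
$$B(S)=\int|x-T(S)|\,\psi_S(x)\,dx,\qquad\psi_S(x)=\sup_{d(S,S')=1}\frac{\mathbf 1\{|x-T(S')|<\kappa s(S')\}}{2s(S')}.$$

**Lemma 2.** *If $L\kappa\le1/100$, the envelope mechanism is $(\epsilon,0)$-DP. For every $S$, we have $\psi_S\le3L/(2\sigma(S))$, $B(S)\le6L\sigma(S)$, and*
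$$\mathrm{err}(S)\le\kappa\Big(\frac{s(S)}2+e^\gamma B(S)+216L\kappa^2\sigma(S)\Big).$$

### 5.2 An asymmetric Duff

Let an insertion cost $4/3$ and a deletion cost $2/3$. Let $D(x,S)$ be the least cost of turning $S$ into a dataset $S'$ with $|T(S')-x|<\rho$. The set of $x$ for which this is possible does not depend on $S$, and we use Lebesgue measure on it. Define
$$u(x,S)=-D(x,S)-|S|/3.$$
Let $U_{ij}$ be the open ρ-neighborhood of the values of $T$ reachable from $S$ by $i$ insertions and $j$ deletions.

**Lemma 3.** *The utility $u$ has sensitivity at most 1. With $\kappa=e^{-\epsilon/3}$, its ε-exponential mechanism satisfies*
$$\mathrm{err}(S)\le\frac\rho2+\frac1{2\rho}\sum_{(i,j)\ne(0,0)}\kappa^{2i+j}\int_{U_{ij}\setminus U_{00}}|x-T(S)|\,dx.$$

For the median, the cost of reaching a value depends only on its position among the records. So $u(\cdot,S)$ is a step function with breakpoints among the $y_i\pm\rho$, and the sampler of [1] applies. We make no claim about the running time of the envelope mechanism.

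## 6 Conclusion

On Poisson samples at large ε, changing the utility function improves Duff's median error from a constant number of spacings to order $e^{-\epsilon/3}$, and no further. Leaving the exponential mechanism improves it to order $e^{-\epsilon/2}$, with a constant that we determine exactly. These results are asymptotic in ε. They do not identify the best mechanism at the fixed sample size and the values $\epsilon\le2$ reported in [1]. That problem remains open, as does the exact constant for exponential mechanisms.

## Broader impact

A large ε offers weak protection, and we do not recommend choosing one. Our results show that an organization that has accepted a large ε to obtain a very accurate median could obtain the same accuracy with a substantially smaller ε.

## A Additional proofs

### A.1 Proof of Lemma 1

Let $K_S(x)=(r(S)-|x-T(S)|)_+$, and define
$$h(S)=\int K_S\,dp_S\in[0,r(S)],\qquad F(S)=\int(|x-T(S)|-r(S))_+\,dp_S(x).$$
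Then $\mathrm{err}=(r-h)+F$. Define also
$$C(S)=\sum_{y\in S_G}\frac{w(S-y,y)}{r(S)^2}\int K_S\,dp_{S-y}.$$
We first show that
$$\mathbb EC\le\Lambda\,\mathbb EF.\tag{2}$$

By (1) and Tonelli's theorem, $\mathbb EC=\mathbb E\int H_S(x)\,dp_S(x)$, where
$$H_S(x)=\int_{Z}\frac{\Delta(S,z)\,K_{S+z}(x)}{r(S+z)^2}\,\tau_S'(z)\,dz,\qquad Z=\{z:(S,z)\in G,\ K_{S+z}(x)>0\}.$$
Fix $S$ and $x$ with $Z$ nonempty. Suppose $z,z'\in Z$ and $r(S+z)\ge r(S+z')$. Then $|\tau_S(z)-\tau_S(z')|<2r(S+z)$, so (R2) applies. Hence all values $r(S+z)$ with $z\in Z$ lie in an interval $[r_0,(1+\eta)r_0]$ with $r_0>0$. By (R1), every $z\in Z$ also satisfies
$$|x-T(S)|-r(S)\ge\Delta(S,z)-r(S+z)-r(S)\ge(1-\eta)\Delta(S,z).$$
Substituting $t=\tau_S(z)$, we obtain
$$H_S(x)\le\frac{(|x-T(S)|-r(S))_+}{(1-\eta)r_0^2}\int\big((1+\eta)r_0-|x-t|\big)_+dt=\Lambda\,(|x-T(S)|-r(S))_+.$$
This proves (2).

**Part (a).** Since $0\le K_S\le r(S)$, privacy gives $h(S)\le e^\epsilon\int K_S\,dp_{S-y}+\delta r(S)$. Therefore
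$$r-h+C\ge r-h+\frac{e^{-\epsilon}J_G}{r^2}(h-\delta r)_+\ge(1-\delta)\min\{r,\ e^{-\epsilon}J_G/r\}.$$
For the last step, the middle expression is piecewise linear in $h\in[0,r]$, so it suffices to check $h=0,\delta r,r$. By (2), the expectation of the left side is at most $\Lambda\,\mathrm{Err}(M)$.

**Part (b).** Let $Z_S$ be the normalizing constant of the EM. For neighbors, $p_S\le e^{\epsilon/2}(Z_{S'}/Z_S)\,p_{S'}$ as measures, and post-processing preserves this. Applying it in both directions gives, for every Borel set $U$,
$$h(S)\,p_{S-y}(U)\le e^\epsilon\,p_S(U)\int K_S\,dp_{S-y}.\tag{3}$$

Fix $y\in S_G$, and write $\Delta,w$ for the values at $(S-y,y)$. Let $U=\{x:|x-T(S-y)|\le\eta\Delta\}$. Markov's inequality gives $p_{S-y}(U)\ge1-\eta$. By (R1), $F(S)\ge(1-2\eta)\Delta\,p_S(U)$. Together with (3), these give
$$F(S)\,C(S)\ge(1-2\eta)^2\,e^{-\epsilon}\Delta w\,h/r^2.$$
By the inequality of arithmetic and geometric means,
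$$r-h+\frac{F+C}2\ge r-h+(1-2\eta)\frac{\sqrt{e^{-\epsilon}\Delta w\,h}}{r}\ge(1-2\eta)\min\Big\{r,\sqrt{e^{-\epsilon}\Delta w/r}\Big\}.$$
The last step uses concavity in $h\in[0,r]$. Maximize over $y$ and take expectations. By (2), the left side has expectation at most $\Lambda\,\mathrm{Err}(M)$. ∎

### A.2 Proof of Lemma 2

We first record two properties of σ. If $d(S,S')=k$ and $d(S',S'')=j\ge1$, then $|T(S'')-T(S')|\le(j+2k)\sigma(S)$. By symmetry,
$$\frac{\sigma(S)}{2k+1}\le\sigma(S')\le(2k+1)\sigma(S).\tag{4}$$
Also, $\sigma=\sup_k\omega_k/k$, where $\omega_k(S)$ is the largest change in $T$ caused by at most $k$ edits. Each $\omega_k$ is continuous on each size, by compactness, and $\omega_k\le b-a$. So σ is continuous on each size. The functions $g_S(x)$ and $\psi_S(x)$ are jointly lower semicontinuous on each size, and hence measurable.

Fix $S$ and write $\sigma=\sigma(S)$. Let $\phi_k$ be the supremum of the peaks
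$$\mathbf 1\{|x-T(S')|<\kappa s(S')\}\big/(2\kappa s(S'))$$
over $d(S,S')=k$. Then $\phi_1=\psi_S/\kappa$ and $g_S=\sup_kq^k\phi_k$, where $q=e^\gamma\kappa^2\le2\kappa^2$.

For $k\ge1$, (4) shows that $\phi_k\le3kL/(2\kappa\sigma)$. It also shows that $\phi_k$ vanishes when $|x-T(S)|>2k\sigma$. Hence
$$\int\phi_k\le\frac{6k^2L}\kappa,\qquad\int|x-T(S)|\,\phi_k\le\frac{6k^3L\sigma}\kappa.$$
The case $k=1$ gives the stated bounds on $\psi_S$ and $B$. Since $q\le2\cdot10^{-4}$,
$$1\le\int g_S\le1+\frac{6L}\kappa\sum_{k\ge1}k^2q^k\le1+\gamma.$$
For neighbors, $g_S\le e^{\epsilon-\gamma}g_{S'}$. So the normalized densities differ by a factor of at most $e^{\epsilon-\gamma}(1+\gamma)\le e^\epsilon$.

Finally, $\mathrm{err}(S)\le\sum_kq^k\int|x-T(S)|\phi_k$. The term $k=0$ equals $\kappa s(S)/2$, and the term $k=1$ equals $e^\gamma\kappa B(S)$. The remaining terms sum to at most $(6L\sigma/\kappa)\cdot9q^2\le216L\kappa^3\sigma$. ∎

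### A.3 Proof of Lemma 3

Inserting or deleting $z$ first shows that
$$D(x,S)\le D(x,S+z)+\tfrac43,\qquad D(x,S+z)\le D(x,S)+\tfrac23.$$
Thus $u(x,S+z)-u(x,S)\in[-1,1]$. The output density is proportional to
$$e^{-\epsilon D(x,S)/2}=\max_{i,j}\ \kappa^{2i+j}\,\mathbf 1\{x\in U_{ij}\}.$$
This equals 1 on $U_{00}$, so its integral is at least $2\rho$. Outside $U_{00}$, bound the maximum by the sum. ∎

### A.4 Proof of Theorem 1

**Part (a).** Let $\kappa=e^{-\epsilon/2}$, and fix $L$ and $s$ as in Section 5.1.

*Lower bound.* Take $r=\kappa s$. Let $G$ consist of the pairs with $\tau_S'(z)>0$ that satisfy (R1), and that satisfy (R2) even without the restriction $\tau_S'(z')>0$. This set is Borel, because $T$ and $s$ are continuous.

Suppose $w(S,z)>0$. Then $\Delta(S,z)>0$. Also $\tau'_S(z)>0$ and $\tau_S$ is nondecreasing, so $\tau_S(z')\to\tau_S(z)$ forces $z'\to z$. Therefore $(S,z)\in G$ for all large ε, and $J_G\to J$ pointwise. Apply Lemma 1(a) and Fatou's lemma, and then let $\eta\to0$. This gives
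$$\liminf_{\epsilon\to\infty}\ \inf_{\delta<1}\frac{\mathrm{OPT}(\epsilon,\delta)}{(1-\delta)\kappa}\ge\mathbb E\min\{s,J/s\}.\tag{5}$$

*Upper bound.* Fix $S$. Discard the countably many $x$ that equal some $T(S-y)$ or have more than one preimage under $\tau_S$. For every other $x$, as $\epsilon\to\infty$:

- if $x=\tau_S(z)$, then $\psi_S(x)\to1/(2s(S+z))$;
- if $x$ is outside the range of $\tau_S$, then $\psi_S(x)\to0$.

Dominated convergence, with the bounds of Lemma 2, and then (1) give
$$\mathbb EB\to\mathbb E\int\frac{\Delta(S,z)\,\tau_S'(z)}{2s(S+z)}\,dz=\mathbb E\frac J{2s}.$$
Publishing $T(S)$ with probability δ, and otherwise running an $(\epsilon,0)$-DP mechanism, is $(\epsilon,\delta)$-DP. It multiplies the error by $1-\delta$. So Lemma 2 yields
$$\limsup_{\epsilon\to\infty}\ \sup_{\delta<1}\frac{\mathrm{OPT}(\epsilon,\delta)}{(1-\delta)\kappa}\le\mathbb E\,\frac{s+J/s}2.\tag{6}$$

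*Choice of $s$.* Since $\Delta(S,z)\le\sigma(S+z)$, identity (1) gives $\mathbb E[J/\sigma]\le b-a$. Choose functions, continuous on each size, that converge almost surely to $\sqrt J$, and clip them to $[\sigma/L,L\sigma]$. By dominated convergence, (5) and (6) also hold for $s_L$, the clipping of $\sqrt J$ itself.

Now let $L\to\infty$. We have $\min\{s_L,J/s_L\}\to\sqrt J$ pointwise, and
$$s_L+J/s_L\le2\sqrt J+(\sigma+J/\sigma)/L.$$
So both bounds converge to $\mathbb E\sqrt J$.

**Part (b).** Let $\kappa=e^{-\epsilon/3}$.

*Upper bound.* Use Lemma 3 with $\rho=\kappa$. The set $U_{0j}$ is a union of at most $\binom Nj$ intervals of length $2\rho$, where $N=|S|$. So the terms with $i=0$ contribute at most $(b-a+\rho)((1+\kappa)^N-1)$, which has expectation $O(\kappa)$. The terms with $i\ge1$ contribute $O(\kappa^2/\rho)=O(\kappa)$.

*Lower bound.* Suppose some sequence of EMs with $\epsilon\to\infty$ had $\mathrm{Err}=o(\kappa)$. Along a subsequence, $\mathrm{err}(S)\to0$ almost surely. By the Mecke formula, almost surely $\mathrm{err}(S-y)\to0$ for every $y\in S$.

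Apply Lemma 1(b) with $r\equiv\kappa$ and $\eta=1/4$. Let $G$ be the set of pairs with $\tau_S'(z)>0$, $2\kappa\le\eta\Delta$ and $\mathrm{err}(S)\le\eta^2\Delta$. Condition (R2) is automatic. Almost surely, every $y$ with $w(S-y,y)>0$ eventually lies in $S_G$. By Fatou's lemma,
$$\liminf\frac{\mathrm{Err}}\kappa\ge\frac1{2\Lambda}\,\mathbb E\max_{y\in S}\min\Big\{1,\sqrt{\Delta(S-y,y)\,w(S-y,y)}\Big\}>0,$$
a contradiction. ∎

### A.5 Facts about order statistics

From here on $T$ is the lower median and $\mu=nf$. Write $f_{\min},f_{\max}$ for the extremes of $f$.

For $t\in[a,b]$, we have $T(S)\le t$ exactly when $\#\{y\le t\}-\#\{y>t\}\ge0$. One edit changes this difference by 1. So $k$ edits leave the median in $[y_{m-k},y_{m+k}]$, and
$$c\le\sigma\le\bar\sigma:=\max_{k\ge1}\frac{y_{m+k}-y_{m-k}}k.$$

Estimate the mean spacing by
$$\theta(S)=\frac{y_{m+\ell}-y_{m-\ell}}{2\ell},\qquad\ell=\lceil\sqrt{N+1}\,\rceil.$$
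For $z\in I(S)$, the value $\theta(S+z)$ does not depend on $z$. Call it $\theta^+(S)$.

**Lemma 4.** *As $n\to\infty$:*

*(i) $\nu(y_m-y_{m-1})$ and $\nu(y_{m+1}-y_m)$ converge in distribution to independent standard exponentials, and $\nu c$ converges to a standard exponential $X$. Each of $\nu\theta$, $\nu\theta^+$ and $\mu(T)/\nu$ tends to 1 in probability.*

*(ii) Every moment of $\nu\bar\sigma$ stays bounded.*

*(iii) $\nu\,\mathbb E\sqrt{c\,\theta}\to\Gamma(3/2)$ and $\nu\,\mathbb E[c^{3/2}/\sqrt{\theta^+}]\to\Gamma(5/2)$.*

*Proof.* Condition on $N$ and apply the distribution function of $f$ to the records. The $N+1$ gaps become uniform spacings, that is, independent standard exponentials divided by their sum. Part (i) follows from the law of large numbers, the continuity of $f$ at $m_f$, and $N/n\to1$.

For (ii), the spacings are exchangeable. The running averages of the spacings on either side of $y_m$ therefore form reverse martingales. By Doob's inequality, the conditional $L^p$ norm of $\bar\sigma$ is $O_p(1/(f_{\min}(N+1)))$ for $p>1$. Finally, $\mathbb E(n/(N+1))^p=O_p(1)$.

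The first limit in (iii) follows from (i), (ii) and $\sqrt{c\theta}\le\bar\sigma$.

For the second, let $\ell^+=\lceil\sqrt{N+2}\,\rceil$. Let $E$ be the event that $n/2\le N\le2n$ and $\theta^+\ge1/(8nf_{\max})$. Given $N$ in this range and $n$ large, failure of $E$ requires $2\ell^+-1$ specified consecutive uniform spacings to sum to less than $\ell^+/(4n)$. That requires a binomial variable of mean at most $\ell^+/2$ to be at least $\ell^+$. Chernoff bounds give $P(E^c)\le e^{-\Omega(\sqrt n)}$.

On $E$, the variable $\nu c^{3/2}/\sqrt{\theta^+}$ is $O((\nu\bar\sigma)^{3/2})$, so it is uniformly integrable. Off $E$, the bound $\theta^+\ge c/(2\ell^+)$ shows that it is at most $\nu(b-a)\sqrt{2\ell^+}$. That part is negligible by the Cauchy–Schwarz inequality. ∎

### A.6 Proof of Theorem 2

**Lower bounds.** Take $(\kappa,\alpha)=(e^{-\epsilon/2},1/2)$ for part (a) and $(\kappa,\alpha)=(e^{-\epsilon/3},2/3)$ for part (b). Define
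$$r(S)=\frac\kappa\nu\,(\nu c(S))^\alpha,$$
with $r(S)=1$ when $c(S)=0$. Let $G$ be the set of pairs with $z\in I(S)$ and $r(S)+r(S+z)\le\eta\Delta(S,z)/4$.

These pairs are regular. Condition (R1) is immediate. For (R2), the point $z'$ lies in $I(S)$, and
$$c(S+z')\ge c(S+z)-2r(S+z)\ge(1-\eta/2)\,c(S+z).$$
Since $(1-\eta/2)^\alpha\ge1/(1+\eta)$, (R2) follows.

By Lemma 4(i) and $\kappa\to0$, the point $y=T(S)$ lies in $S_G$ with probability tending to 1. On that event, $J_G=c/\mu(T)$. The minimum in Lemma 1(a), multiplied by $\nu/\kappa$, therefore converges in distribution to $\sqrt X$. Apply Fatou's lemma and let $\eta\to0$. This gives the lower bound in (a), since $\mathbb E\sqrt X=\sqrt\pi/2$.

For (b), it suffices to consider sequences of EMs with $\nu\,\mathrm{Err}=O(\kappa)$. Remove from $G$ the pairs with $\mathrm{err}(S)>\eta^2\Delta(S,z)$. For each fixed $\xi>0$, the Mecke formula gives
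$$P\big(S\ne\emptyset,\ \nu\,\mathrm{err}(S-T(S))>\xi\big)\le nf_{\max}\,\mathbb E\big[c(S)\,\mathbf 1\{\nu\,\mathrm{err}(S)>\xi\}\big].$$
The right side tends to 0 by Markov's inequality, the Cauchy–Schwarz inequality and Lemma 4(ii). So $T(S)\in S_G$ still holds with probability tending to 1.

On that event, $\Delta w=c^2/\mu(T)$. The maximum in Lemma 1(b), multiplied by $\nu/\kappa$, therefore converges in distribution to $X^{2/3}$. Fatou's lemma and $\eta\to0$ give the constant $\mathbb EX^{2/3}=\Gamma(5/3)$.

**Upper bound in (a).** As in A.4, it suffices to treat $\delta=0$. Use the envelope mechanism with $\kappa=e^{-\epsilon/2}$, $L=e^{\epsilon/8}$, and
$$s=\sqrt{c\,\theta}\ \text{ clipped to }[\sigma/L,\ L\sigma].$$
This mechanism uses neither $f$ nor $n$. Lemma 2 applies for $\epsilon\ge13$, and $L^2\kappa\to0$.

We bound $B(S)$. By (4), the peak of every neighbor has half-width at most $R=3L\kappa\sigma$. Each neighbor either is $S+z$ with $z\in I(S)$, or has its median at an endpoint of $I(S)$.

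The points within $R$ of an endpoint have total length at most $4R$. On them, $|x-T|\le2\sigma$ and $\psi_S\le3L/(2\sigma)$. They contribute at most $36L^2\kappa\sigma$ to $B$.

At any other point, $\psi_S(x)=0$ unless $x\in I(S)$. For such $x$, put $v=|x-T|>R$. A peak that covers $x$ belongs to some $S+z$ with $c(S+z)\ge v-R$. By (4),
$$s(S+z)\ge\min\big\{\sqrt{(v-R)\theta^+},\ L\sigma/3\big\}.$$
Splitting $v=(v-R)+R$, we get
$$v\,\psi_S(x)\le\frac12\sqrt{\frac{v-R}{\theta^+}}+\frac{3(v-R)}{2L\sigma}+\frac{3LR}{2\sigma}.$$
Integrate over $R<v<c$, use $c\le\sigma$, and add the endpoint contribution. This gives
$$B\le\frac{c^{3/2}}{3\sqrt{\theta^+}}+\frac\sigma L+41L^2\kappa\sigma,$$
where the first term is read as 0 if $c=0$.

Also $s\le\sqrt{c\theta}+\sigma/L$. Lemmas 2 and 4 now give
$$\limsup\frac{\nu\,\mathrm{Err}}\kappa\le\frac{\Gamma(3/2)}2+\frac{\Gamma(5/2)}3=\frac{\sqrt\pi}2.$$

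**Upper bound in (b).** Use Lemma 3 with $\kappa=e^{-\epsilon/3}$ and $\rho=\kappa/\nu$. The terms of its sum, including the factor $1/(2\rho)$, are bounded as follows.

- The term $(0,1)$ involves only the other endpoint of $I(S)$. It is at most $\kappa(c+\rho)$.
- The term $(1,0)$ involves the ρ-neighborhood of the closure of $I(S)$. It is at most $\kappa^2((c+\rho)^2+\rho^2)/(4\rho)$.
- After $j$ deletions the median is one of $y_{m-j},\dots,y_{m+j}$. So the term $(0,j)$ is at most $\kappa^j(2j+1)(j\sigma+\rho)$.
- Every term with $i\ge1$ is at most $\kappa^{2i+j}((i+j)\sigma+\rho)^2/(2\rho)$.

Apart from $(0,1)$ and $(1,0)$, the terms sum to $O\big(\kappa^2(\sigma+\rho)+\kappa^3(\sigma+\rho)^2/\rho\big)$. By Lemma 4(ii), this has expectation $O(\kappa^2/\nu)$. Hence
$$\limsup\frac{\nu\,\mathrm{Err}}\kappa\le\frac12+\mathbb EX+\frac{\mathbb EX^2}4=2.\qquad∎$$

### A.7 Proof of Proposition 1

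Duff's utility equals $-1$ on $I(S)$ and is at most $-1$ almost everywhere. Its output density is therefore at most $1/c$, which gives $\mathrm{err}(S)\ge c/4$. Lemma 4 completes the first claim.

For the smoothed version, let $\kappa=e^{-\epsilon/2}\le1/2$. Let $p$ be the length of $[T-\rho,T+\rho]\cap[a,b]$, where the unnormalized density equals 1. Outside this interval, the points of utility $-k$ have measure at most $2k\sigma$. So the normalizing constant is at most $p+8\kappa\sigma$.

The unnormalized density is at least κ on $I(S)$. So the unnormalized first moment of $|x-T|$ is at least
$$\max\{p^2/4,\ \kappa c^2/2\}\ge pc\sqrt{\kappa/8}.$$
Consider separately the cases $p\ge8\kappa\sigma$ and $p<8\kappa\sigma$. For every ρ, we obtain
$$\mathrm{err}(S)\ge\min\Big\{\frac{c\,e^{-\epsilon/4}}6,\ \frac{c^2}{32\sigma}\Big\}.$$
By Lemma 4, the first term is the smaller one with probability tending to 1. Fatou's lemma and $\mathbb EX=1$ finish the proof. ∎
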